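\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\var}{var}
\newcommand{\zs}{z^\star}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\bf When Does Switching Conquer? Optimal Gradient Complexity At Every Accuracy For Decentralized Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strongly convex-strongly concave saddle point problems whose smooth part is an average of $N$ batch functions spread over a network. Sharma, Narayanan and Balamurugan observed that low and medium accuracy are reached sooner if a method starts with plain stochastic gradients and later switches to variance reduction. We determine how much any method can gain in this way. Let $\kappa=L/\mu$ be the condition number, $R$ the initial distance and $\sigma^2$ the gradient variance at the solution. We find, up to universal constants and for any number of nodes, the number of gradient evaluations needed to come within distance $\epsilon$ of the solution. If the batches are convex-concave, the cost is $\kappa\log(R/\epsilon)$ plus a noise term with three regimes. Between the stochastic gradient regime and the variance reduction regime lies a medium accuracy regime of cost $\sqrt N\sigma/(\mu\epsilon)$, where we improve the best known guarantees by a factor of up to $\sqrt N$. We reach it with a third gradient oracle and a switching point that needs no information about the solution. If only the node averages are convex-concave, we obtain a second tight formula: one switch is optimal when $\kappa\le\sqrt N$, and no initial phase helps when $\kappa\ge\sqrt N$. The lower bounds hold for all randomized algorithms in high dimension.
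\end{abstract}

\section{Introduction}

The $m$ nodes of a connected network wish to solve
\begin{equation}
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ \frac1m\sum_{i=1}^m f_i(x,y)+g(x)-r(y),\qquad f_i=\frac1n\sum_{j=1}^n f_{ij}. \tag{SPP}\label{spp}
\end{equation}
Node $i$ alone has access to the $L$-smooth batch functions $f_{i1},\dots,f_{in}$. Their average $f_i$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. The convex functions $g$ and $r$ are known to all nodes and may be non-smooth. We write $N=mn$ and $\kappa=L/\mu$.

Two gradient oracles are commonly used for \eqref{spp}. The general stochastic gradient oracle (GSGO) samples a batch and returns its gradient. The stochastic variance reduced gradient oracle (SVRGO) corrects the sample using a full gradient at a reference point. Sharma, Narayanan and Balamurugan \cite{snb} found experimentally that starting with GSGO and then switching to SVRGO gives solutions of low and medium accuracy much sooner. However, the iteration bound they prove has the same leading factor, at least $\kappa^2$, with or without the switch. Their switching point also depends on the unknown solution. Their work thus raises a basic question: \emph{what is the least number of gradient evaluations needed for a given accuracy, and does switching attain it?}

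Existing theory does not answer this even for one node. Let $R$ be the initial distance to the solution, $\epsilon$ the target distance and $\sigma^2$ the variance of GSGO at the solution, and put $u=\sigma/(\mu\epsilon)$. Stochastic extragradient needs about $\kappa\log(R/\epsilon)+u^2$ evaluations when each batch is strongly convex-strongly concave \cite{mksrm,gbgl}. The best variance reduced methods need $(N+\sqrt N\kappa)\log(R/\epsilon)$ \cite{pb,am,kov}. The known lower bounds \cite{hxz,kov} place no restriction on $\sigma$.

We answer the question completely, up to universal constants. Our \textbf{contributions} are as follows.
\begin{enumerate}
\item For convex-concave batches, we prove that the optimal number of gradient evaluations per node is $\Theta(\kappa\log(R/\epsilon)+S/m)$, where
\begin{equation}\label{eq:S}
S=\min\Big\{u^2,\ \ N+N\,\frac{\log(1+R_\sigma/\epsilon)}{\log(1+\sqrt N/\kappa)}\Big\},\qquad R_\sigma=\min\{R,\sigma/L\}.
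\end{equation}
For ill-conditioned problems, with $\kappa\ge\sqrt N$ and $\sigma\le LR$, this reads
\begin{equation}\label{eq:regimes}
S\asymp\begin{cases}
u^2 & \text{if } u\le\sqrt N\quad\text{(low accuracy)},\\
\sqrt N\,u & \text{if } \sqrt N\le u\le\kappa\quad\text{(medium accuracy)},\\
\sqrt N\,\kappa\log(1+u/\kappa) & \text{if } u\ge\kappa\quad\text{(high accuracy)}.
\end{cases}
\end{equation}
So the product $\sqrt N\kappa$ is paid only for accuracy beyond $\sigma/L$. The medium regime is new. For example, take one node, $\kappa=N^{3/2}$, $u=N$ and constant $R/\epsilon$. Both guarantees quoted above are of order $N^2$, while the true complexity is $N^{3/2}$.
\item We attain the bound by switching among three oracles. The switching points depend on the budget and on $L,\mu,m,n$, but not on $\sigma$, $R$ or the solution. The method can be run on any connected graph with compressed messages.
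\item We also find the optimal complexity when only the node functions $f_i$ are convex-concave. It contains the extra term $\min\{\kappa^2,\sqrt N\kappa\}\log(R/\epsilon)/m$, and the medium regime disappears.
\end{enumerate}

\noindent\textbf{Notations:} Let $z=(x,y)$, $h(z)=g(x)+r(y)$ and $F_{ij}=(\nabla_xf_{ij},-\nabla_yf_{ij})$. Let $F_i$ be the average of $F_{ij}$ over $j$, and $F$ the average of $F_i$ over $i$. The saddle point $\zs$ is characterized by $-F(\zs)\in\partial h(\zs)$. We put $\prox_{sh}(z)=\arg\min_w\{h(w)+\|w-z\|^2/(2s)\}$. Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp,O,\Theta$ hide only universal constants.

\smallskip
\noindent\textbf{Paper Organization:} Section \ref{sec:dev} develops the basic update and Section \ref{sec:ass} lists the assumptions. Section \ref{sec:stage} compares the oracles. Section \ref{sec:switch} presents the switching method and the main theorem. Section \ref{sec:related} discusses related work. All proofs are in the appendix.

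\section{Algorithm Development}\label{sec:dev}

Fix a divisor $b$ of $n$. In one \emph{round}, each node evaluates $b$ of its batch gradients. A round therefore costs $M=mb$ evaluations, and a pass over the data takes $P=n/b=N/M$ rounds.

To \emph{draw groups}, each node independently shuffles its batches and cuts them into $P$ blocks of size $b$. The group operator $G_\ell$ is the average of the $M$ operators $F_{ij}$ in the $\ell$-th blocks of all nodes. Thus $F=\frac1P\sum_\ell G_\ell$. Evaluating $G_\ell$ takes one round, followed by averaging along a spanning tree. All nodes keep the same iterate.

A \emph{table} is a list of vectors $\lambda=(\lambda_1,\dots,\lambda_P)$ with sum zero. For uniformly random $\ell$, the vector $G_\ell(z)-\lambda_\ell$ is an unbiased estimate of $F(z)$. The ideal table is
\[
\lambda^\star_\ell=G_\ell(\zs)-F(\zs),
\]
because it makes $\zs$ a solution of every group problem $0\in G_\ell(z)-\lambda_\ell^\star+\partial h(z)$. Its entries are Lagrange multipliers for consensus among the groups, just as the dual variables in \cite{snb} are multipliers for consensus among the nodes. We use three ways to approximate it.
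\begin{itemize}
\item \textbf{GSGO} uses $\lambda=0$.
\item \textbf{SVRGO} uses $\lambda_\ell=G_\ell(\tilde z)-\frac1P\sum_{\ell'}G_{\ell'}(\tilde z)$ for a reference point $\tilde z$. Building this table takes $P$ rounds.
\item The \textbf{dual table oracle (DTO)} starts from either table and improves it by a multiplier step after every update of $z$.
\end{itemize}
Algorithm \ref{alg:stage} updates $z$ by Tseng's forward-backward-forward step \cite{tseng}, with the same group in both evaluations. It turns on DTO exactly when it runs for more than $P$ steps.

\begin{algorithm}[h]
\caption{STAGE$(z,\lambda,\tau)$}\label{alg:stage}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,\tau-1$}
\STATE Set $s=8/(\mu t+32L)$ and draw $\ell$ uniformly from $\{1,\dots,P\}$.
\STATE $w=\prox_{sh}\big(z-s(G_\ell(z)-\lambda_\ell)\big)$
\STATE $z^+=w-s(G_\ell(w)-G_\ell(z))$, reusing the value $G_\ell(z)$
\STATE If $\tau>P$, add $(z-w)/(4s)$ to $\lambda_\ell$, then subtract the mean of the table from every entry.
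\STATE $z=z^+$
\ENDFOR
\STATE \textbf{RETURN:} $z$
\end{algorithmic}
\end{algorithm}

\section{Assumptions}\label{sec:ass}

\begin{assumption}\label{a1}
Each $f_i$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.
\end{assumption}
\begin{assumption}\label{a2}
The functions $g$ and $r$ are proper, closed and convex.
\end{assumption}
\begin{assumption}\label{a3}
Each $F_{ij}$ is $L$-Lipschitz on $\mathbb R^{d_x+d_y}$.
\end{assumption}
\begin{assumption}\label{a4}
The starting point satisfies $\|z_0-\zs\|\le R$, and $\frac1N\sum_{i,j}\|F_{ij}(\zs)-F_i(\zs)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{a5}
Each $f_{ij}$ is convex-concave, so that $F_{ij}$ is monotone.
\end{assumption}

Assumptions \ref{a1}--\ref{a3} correspond to the conditions on the objective in \cite{snb}, whose blockwise smoothness constant is within a factor two of $L$. Our upper bounds use Assumption \ref{a1} only through the $\mu$-strong monotonicity of $F$. Assumption \ref{a4} merely names two finite quantities. It restricts neither the noise away from $\zs$ nor the differences between nodes.

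Assumption \ref{a5} is not listed in \cite{snb}, although the proofs there apply to each $f_{ij}$ a bound that relies on it. It holds for the AUC maximization problem of \cite{snb}, where a single sample is convex but not strongly convex in the primal variables. We treat the problem both with and without it.

\smallskip
\noindent\textbf{Complexity.} A $K$-round method chooses the batches and query points of each round, and finally an output $\hat z$. These may be arbitrary measurable functions of a random seed and of the function values and gradients obtained by all nodes in earlier rounds. The method is \emph{$\epsilon$-accurate} if $E\|\hat z-\zs\|^2\le\epsilon^2$. (The accuracy parameter of \cite{snb} is our $\epsilon^2$.)

Let $K_{\rm cc}$ be the least $K$ such that, in every dimension, some $K$-round method is $\epsilon$-accurate on all instances satisfying Assumptions \ref{a1}--\ref{a5}. Define $K_{\rm gen}$ in the same way without Assumption \ref{a5}. For $b=1$, these are the optimal numbers of gradient evaluations per node.

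\section{Understanding a Single Stage with the Three Oracles}\label{sec:stage}

There is one obstacle to analyzing Algorithm \ref{alg:stage}. A step gains $\langle G_\ell(w)-G_\ell(\zs),w-\zs\rangle$. The point $w$ depends on $\ell$ and only the average of the $G_\ell$ is strongly monotone, so we cannot average this gain directly. Replacing $w$ by $z$ through Lipschitz continuity would force steps of size $\mu/L^2$. The next inequality avoids this loss by moving to a midpoint.

\begin{lemma}\label{lem:mid}
Let $G$ be monotone and $L$-Lipschitz, and let $\psi(p)=\langle G(p)-G(\zs),p-\zs\rangle$. Then for all $z$ and $w$,
\[
\psi\Big(\frac{z+\zs}{2}\Big)\le\psi(w)+L\|w-z\|^2 .
\]
\end{lemma}

To prepare for compression, we allow every evaluation of a group operator to carry an arbitrary error of norm at most $\nu$. Exact communication corresponds to $\nu=0$.

\begin{lemma}\label{lem:stage}
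Let Assumptions \ref{a1}--\ref{a5} hold. Fix the groups and a table $\lambda$, and let $V=\frac1P\sum_\ell\|\lambda_\ell-\lambda^\star_\ell\|^2$. The output $z'$ of $\mathrm{STAGE}(z,\lambda,\tau)$ satisfies
\[
E\|z'-\zs\|^2\le\Big(\frac{32\kappa}{\tau}\Big)^2\|z-\zs\|^2+\frac{256\min\{\tau,P\}\,V}{\mu^2\tau^2}+\frac{64\nu^2}{\mu^2}.
\]
\end{lemma}

This lemma explains the three regimes in \eqref{eq:regimes}. With a fixed table, the error of an entry is paid each time that entry is drawn, so the noise term decays like $1/\tau$. With DTO it is paid only once in total, and the noise term decays like $P/\tau^2$. This does not require the iterate to be close to $\zs$. Finally, SVRGO replaces $\sigma^2$ by $L^2\|\tilde z-\zs\|^2$ in the bound on $V$. That is an improvement only once $\tilde z$ is within $\sigma/L$ of the solution.

\section{Switching between Gradient Oracles}\label{sec:switch}

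Let $\tau_1=\lceil64\kappa\rceil$. An \emph{epoch of length $K\ge\tau_1$} starting at $z$ proceeds as follows. It draws new groups and builds a table, either by GSGO or by SVRGO with $\tilde z=z$. It then runs $\lceil K/\tau_1\rceil$ stages of length $\tau_1$, followed by one stage of length $K$. Each stage starts from the previous output and from the table built at the start of the epoch.

\begin{lemma}\label{lem:epoch}
Under Assumptions \ref{a1}--\ref{a5}, the output $z'$ of an epoch of length $K$ satisfies
\[
E\|z'-\zs\|^2\le4^{-K/\tau_1}\|z-\zs\|^2+\frac{342\min\{K,P\}\,\Sigma^2}{M\mu^2K^2}+\frac{100\nu^2}{\mu^2},
\]
where $\Sigma^2=\sigma^2$ for GSGO and $\Sigma^2=2L^2\|z-\zs\|^2$ for SVRGO.
\end{lemma}

\subsection{Determining the Switching Point}

The ideal moment to switch to SVRGO is when the distance falls to $\sigma/L$. There is no need to detect this moment, because giving each phase a fixed share of the budget loses only a constant factor. Put
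\begin{equation}\label{eq:par}
\omega=\frac{\sqrt N}{\kappa},\qquad \tau_2=\Big\lceil2\tau_1+60P\Big(1+\frac1\omega\Big)\Big\rceil,\qquad q=\frac12\max\big\{2^{-\tau_2/\tau_1},(1+\omega)^{-2}\big\}.
\end{equation}

\begin{algorithm}[h]
\caption{Switching forward-backward-forward method}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{INPUT:} $z_0$, $L$, $\mu$ and an integer budget $K\ge\tau_1$.
\STATE\label{line:first} Run one epoch of length $K$ from the GSGO table.
\STATE Run $\lfloor K/\tau_2\rfloor$ epochs of length $\tau_2$, each from a new SVRGO table.
\STATE \textbf{RETURN:} the last iterate $\hat z$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rate}
Under Assumptions \ref{a1}--\ref{a5}, Algorithm \ref{alg:main} uses at most $13K$ rounds, and
\[
E\|\hat z-\zs\|^2\le q^{\lfloor K/\tau_2\rfloor}\Big[4^{-K/\tau_1}R^2+\frac{342\sigma^2}{\mu^2}\min\Big\{\frac1{MK},\frac N{(MK)^2}\Big\}\Big]+\frac{200\nu^2}{\mu^2}.
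\]
If Step \ref{line:first} is skipped, the bound holds with the square bracket replaced by $R^2$.
\end{theorem}

\subsection{Optimal Complexity at Every Accuracy}

Our main result shows that this guarantee is optimal. It also gives the optimal complexity without Assumption \ref{a5}.

\begin{theorem}\label{thm:main}
Let $m,n\ge1$, let $b$ divide $n$, and let $\kappa\ge2$, $\sigma\ge0$ and $0<\epsilon\le R/20$. With $S$ as in \eqref{eq:S},
\begin{align*}
\text{\rm(a)}\qquad K_{\rm cc}&\asymp\kappa\log\frac R\epsilon+\frac SM,\\
\text{\rm(b)}\qquad K_{\rm gen}&\asymp\Big(\kappa+\frac{\min\{\kappa^2,\sqrt N\kappa\}}M\Big)\log\frac R\epsilon+\frac SM .
\end{align*}
Algorithm \ref{alg:main} attains {\rm(a)} whenever $\sigma\le LR$. For $\sigma>LR$, it attains {\rm(a)} either as stated or with Step \ref{line:first} skipped.
\end{theorem}

Part (b) settles the switching question under the assumptions listed in \cite{snb}. For $\kappa\le\sqrt N$, the optimal method in Appendix \ref{app:gen} makes a single switch from GSGO to SVRGO, as those authors proposed. For $\kappa\ge\sqrt N$, the bound in (b) is of order $(\kappa+\sqrt N\kappa/M)\log(R/\epsilon)$ for every $\sigma$, including $\sigma=0$. No initial phase can then improve the worst case. Convex-concave batches are what make the low and medium regimes in \eqref{eq:regimes} available on ill-conditioned problems.

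The hard instances have coordinates indexed by words, and each batch can append only its own letter to a word. The solution is spread evenly over the words of each length. A method can reach only subsequences of its own sequence of queries, so it needs order $N$ queries per level. Lowering the strength of the coupling lowers $\sigma$ and gives the medium regime. For part (b), we remove the noise near the solution by cutoffs that a method cannot trigger early.

\subsection{Communication with Compression}

As in \cite{snb}, let $Q$ be an unbiased compression operator with $E\|Q(v)-v\|^2\le\delta\|v\|^2$.

\begin{corollary}\label{cor:comp}
In the setting of Theorem \ref{thm:main}(a), let $Z=R+\max_{i,j}\|F_{ij}(\zs)\|/\mu$. On any connected graph, the nodes can compute a common $2\epsilon$-accurate point in $O(K_{\rm cc})$ rounds while exchanging no vectors other than outputs of $Q$. Only the links of a spanning tree are used. Each carries $O\big((1+\delta)K_{\rm cc}\log(N\kappa Z/\epsilon)\big)$ compressed vectors in expectation.
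\end{corollary}

One always has $S/N\lesssim\kappa\log(R/\epsilon)$. So if $n$ is a power of two, $b$ can be chosen to give $K_{\rm cc}\asymp\kappa\log(R/\epsilon)$ while each node still performs the optimal $\Theta(\kappa\log(R/\epsilon)+S/m)$ evaluations. We do not claim that the communication cost is optimal.

\section{Related Work}\label{sec:related}

Variance reduction for saddle point problems was introduced in \cite{pb}. The rate $(N+\sqrt N\kappa)\log(R/\epsilon)$ is obtained directly in \cite{am}, and a decentralized method with $(n+\sqrt n\kappa)\log(R/\epsilon)$ evaluations per node is given in \cite{kov}. Matching lower bounds in \cite{hxz,kov} concern span methods under a mean-square Lipschitz condition. The deterministic lower bound $\kappa\log(R/\epsilon)$ appears in \cite{zhz}. None of these results depends on $\sigma$. The ill-conditioned case of our upper bound (b) is a batched adaptation of \cite{am}.

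Same-sample stochastic extragradient is analyzed with noise bounded only at the solution in \cite{mksrm,gbgl}. The rate in \cite{mksrm} needs a strongly convex regularizer. The rate in \cite{gbgl} depends on the average of the batches' own strong monotonicity constants, which can vanish under our assumptions. Lemma \ref{lem:mid} removes this restriction. Recent results for other state-dependent noise models \cite{jlz,nddg} concern stochastic oracles without finite sum structure. Splitting a fixed budget between a fast phase and a noise reducing phase is standard; see for example \cite{gbgl}.

DTO is related to the table of Point-SAGA \cite{def,scr} and to the dual variables of the stochastic decoupling method \cite{mr}, which has a $1/t^2$ rate. A $\sqrt N/\epsilon$ dependence on the target distance is also known for non-smooth strongly convex minimization \cite{ws}. These results use exact proximal maps of the components. We obtain this dependence from two gradients per step, with the condition number appearing only additively. For minimization, early phases cheaper than a full pass are studied in \cite{bab,lj}, and a logarithmic denominator like the one in \eqref{eq:S} appears in \cite{hloy}.

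The closest lower bound technique is that of Wu et al.\ \cite{wu}, who treat nonconvex-concave finite sums. They use orthogonal branches, a binomial count of reachable mass, and a lazily sampled rotation with large multiplicity. These devices also appear in Appendix \ref{app:lower}. Reductions from adaptive algorithms to Gaussian queries also appear in \cite{chewi}. What we add is an exactly solvable strongly convex-strongly concave instance, its tuning to the noise at the solution, and the cutoff construction.

\section{Conclusion}

We have determined the gradient complexity of \eqref{spp} at every accuracy, with and without convex-concave batches. Switching oracles is optimal, and with convex-concave batches a third oracle gives a polynomial gain at medium accuracy. Three questions remain. Our method stores $P$ vectors, and we do not know whether this memory is necessary. Our hard instances can have exponentially large dimension. The optimal communication cost as a function of $\sigma$ is not determined here.

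\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Basic Results and Inequalities}

\begin{proof}[Proof of Lemma \ref{lem:mid}]
Put $d(p,p')=\langle G(p)-G(p'),p-p'\rangle$. If $p_1+p_3=p_2+p_4$, then
\[
d(p_1,p_3)+d(p_2,p_4)=d(p_1,p_2)+d(p_2,p_3)+d(p_3,p_4)+d(p_4,p_1).
\]
Indeed, $G(p_1)$ is paired with $p_1-p_3$ on the left and with $2p_1-p_2-p_4=p_1-p_3$ on the right, and the other three points are symmetric. Take $p_1=\zs$, $p_2=(z+\zs)/2$, $p_3=w$ and $p_4=p_1+p_3-p_2$. Then $p_2-p_4=z-w$, so the left side is at most $\psi(w)+L\|w-z\|^2$. By monotonicity, the right side is at least $d(p_1,p_2)=\psi(p_2)$.
\end{proof}

We use two further facts. First, any four points satisfy
\begin{equation}\label{eq:id}
\|z^+-\zs\|^2=\|z-\zs\|^2-2\langle z-z^+,w-\zs\rangle-\|w-z\|^2+\|z^+-w\|^2 .
\end{equation}
Second, let $v_{ij}$ be fixed vectors with node means $v_i$ and overall mean $\bar v$, and let $v_G$ be their mean over one newly drawn group. The nodes sample independently, and sampling without replacement does not increase the variance. Hence
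\begin{equation}\label{eq:samp}
E\|v_G-\bar v\|^2\le\frac1{MN}\sum_{i,j}\|v_{ij}-v_i\|^2\le\frac1{MN}\sum_{i,j}\|v_{ij}\|^2 .
\end{equation}

\section{Convergence of Algorithm \ref{alg:main}}

\subsection{Proof of Lemma \ref{lem:stage}}

Consider one step, and note that $s\le1/(4L)$. Let $\Delta=z-\zs$ and $e_\ell=\lambda_\ell-\lambda_\ell^\star$, so that $\sum_\ell e_\ell=0$. Let $\psi_\ell$ be the function of Lemma \ref{lem:mid} for $G_\ell$. Let $\xi$ and $\xi'$ be the errors in the computed values of $G_\ell(z)$ and $G_\ell(w)$.

By the definition of the proximal map, there is $\zeta\in\partial h(w)$ with $z-w=s(G_\ell(z)+\xi-\lambda_\ell+\zeta)$. Therefore
\[
\frac{z-z^+}s=G_\ell(w)+\xi'-\lambda_\ell+\zeta=\big[G_\ell(w)-G_\ell(\zs)\big]+\big[F(\zs)+\zeta\big]-e_\ell+\xi' .
\]
Monotonicity of $\partial h$ gives $\langle F(\zs)+\zeta,w-\zs\rangle\ge0$. Also $\|z^+-w\|\le\frac14\|w-z\|+2s\nu$, so $\|z^+-w\|^2\le\frac18\|w-z\|^2+8s^2\nu^2$. By \eqref{eq:id},
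\[
\|z^+-\zs\|^2\le\|\Delta\|^2-2s\psi_\ell(w)+2s\langle e_\ell,w-\zs\rangle+2s\nu\|w-\zs\|-\tfrac78\|w-z\|^2+8s^2\nu^2 .
\]
Lemma \ref{lem:mid} and Young's inequality give
\begin{align*}
-2s\psi_\ell(w)&\le-2s\psi_\ell\big(\tfrac{z+\zs}2\big)+\tfrac12\|w-z\|^2,\\
2s\nu\|w-\zs\|&\le\tfrac{s\mu}4\|\Delta\|^2+\tfrac{4s\nu^2}\mu+\tfrac18\|w-z\|^2+8s^2\nu^2 .
\end{align*}
Now average over $\ell$. We have $E\langle e_\ell,\Delta\rangle=0$. Strong monotonicity of $F$ gives $E\psi_\ell(\frac{z+\zs}2)\ge\frac\mu4\|\Delta\|^2$. Since $16s^2\le4s/\mu$, we get
\begin{equation}\label{eq:step}
E\|z^+-\zs\|^2\le\Big(1-\frac{s\mu}4\Big)\|\Delta\|^2+E\Big[2s\langle e_\ell,w-z\rangle-\tfrac14\|w-z\|^2\Big]+\frac{8s\nu^2}\mu .
\end{equation}

At step $t$, the square bracket equals $4s^2d_t$, where
\[
d_t=\|e_\ell\|^2-\Big\|e_\ell+\frac{z-w}{4s}\Big\|^2 .
\]
If $\tau\le P$, the table is fixed and $Ed_t\le V$. If $\tau>P$, then $d_t$ is at most the decrease of $\sum_{\ell'}\|e_{\ell'}\|^2$ during the step, because subtracting the mean can only reduce this sum. The sum starts at $PV$. In both cases, every partial sum of the $Ed_t$ is at most $\min\{\tau,P\}V$.

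Let $t_0=32\kappa$, so that $s=8/(\mu(t+t_0))$. Let $a_t$ be the expected squared distance to $\zs$ after $t$ steps. Multiplying \eqref{eq:step} by $(t+t_0)^2$ gives
\[
(t+t_0)^2a_{t+1}\le(t+t_0-1)^2a_t+\frac{256}{\mu^2}Ed_t+\frac{64(t+t_0)\nu^2}{\mu^2}.
\]
Summing yields, for $1\le t\le\tau$,
\begin{equation}\label{eq:at}
a_t\le\frac{(t_0-1)^2a_0+256\min\{\tau,P\}V/\mu^2}{(t+t_0-1)^2}+\frac{64\nu^2}{\mu^2}.
\end{equation}
Taking $t=\tau$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:epoch}}

Condition on the groups and the initial table. By Lemma \ref{lem:stage}, a stage of length $\tau_1$ has contraction factor at most $1/4$. After the short stages, the expected squared distance is thus at most
\[
4^{-K/\tau_1}\|z-\zs\|^2+\frac43\Big(\frac{256\min\{\tau_1,P\}V}{\mu^2\tau_1^2}+\frac{64\nu^2}{\mu^2}\Big).
\]
The long stage multiplies this by at most $\tau_1^2/(4K^2)$ and adds its own two terms. Hence
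\[
E\|z'-\zs\|^2\le4^{-K/\tau_1}\|z-\zs\|^2+\frac{342\min\{K,P\}V}{\mu^2K^2}+\frac{86\nu^2}{\mu^2}.
\]
For GSGO, \eqref{eq:samp} with $v_{ij}=F_{ij}(\zs)$ gives $EV\le\sigma^2/M$. For SVRGO, \eqref{eq:samp} with $v_{ij}=F_{ij}(z)-F_{ij}(\zs)$ gives $EV\le2L^2\|z-\zs\|^2/M+2\nu^2$. The lemma follows because $684/K\le14$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

An epoch of length $K$ has at most $3K$ steps of two rounds each. An SVRGO table takes $P\le\tau_2$ further rounds. The total is at most $6K+7K$ rounds.

We have $P\kappa^2/M=(P/\omega)^2$, $\tau_2\ge2\tau_1$ and $\tau_2\ge60(P/\omega)(1+\omega)$. By Lemma \ref{lem:epoch}, an SVRGO epoch has contraction factor at most
\[
4^{-\tau_2/\tau_1}+\frac{684(P/\omega)^2}{\tau_2^2}\le\frac14\,2^{-\tau_2/\tau_1}+\frac14(1+\omega)^{-2}\le q .
\]
Apply Lemma \ref{lem:epoch} to the first epoch as well, and use $P/(MK^2)=N/(MK)^2$. The terms in $\nu$ sum to at most $200\nu^2/\mu^2$ because $q\le1/2$. \qed

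\subsection{Proof of the upper bound in Theorem \ref{thm:main}(a)}\label{app:upper}

Let $\nu=0$ and $\theta=R_\sigma/\epsilon$. Let $S_2$ be the second entry of the minimum in \eqref{eq:S}, so that
\[
\frac{S_2}M=P+P\,\frac{\log(1+\theta)}{\log(1+\omega)} .
\]
We have $\tau_2\lesssim\tau_1+P+P/\omega$ and $1/\omega\le1/\log(1+\omega)$. Considering each of the two entries in the definition of $q$ gives
\[
\frac{\tau_2}{\log(1/q)}\lesssim\tau_1+\frac P{\log(1+\omega)} .
\]
Consequently, if $\theta\ge1$, then
\begin{equation}\label{eq:vr}
q^{\lfloor K/\tau_2\rfloor}\le\theta^{-2}\quad\text{for all }K\ge K_2:=\tau_2+\frac{2\tau_2\log\theta}{\log(1/q)},\qquad\text{and}\qquad K_2\lesssim\tau_1\log\frac R\epsilon+\frac{S_2}M .
\end{equation}

Take $K\ge\tau_1\log(2R^2/\epsilon^2)$. Then the term $4^{-K/\tau_1}R^2$ in Theorem \ref{thm:rate} is at most $\epsilon^2/2$. Each of the following further conditions makes the output $\epsilon$-accurate.
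\begin{enumerate}
\item[(i)] In every case, $K\ge684u^2/M$ suffices.
\item[(ii)] If $\sigma\le LR$ and $\theta\le1$, then $K\ge27\sqrt Nu/M$ suffices. Here $u=\kappa\theta$, so $\sqrt Nu/M=P\theta/\omega\lesssim S_2/M$.
\item[(iii)] If $\sigma\le LR$ and $\theta\ge1$, then $K\ge K_2$ suffices. Indeed, $K\ge\tau_2\ge60P/\omega$ makes the noise term in the bracket at most $\sigma^2/(2L^2)=R_\sigma^2/2$, and \eqref{eq:vr} applies.
\item[(iv)] If $\sigma>LR$, then $\theta=R/\epsilon$. By \eqref{eq:vr}, $K\ge K_2$ suffices when Step \ref{line:first} is skipped.
\end{enumerate}
Thus $K\lesssim\kappa\log(R/\epsilon)+\min\{u^2,S_2\}/M$ is enough. \qed

\subsection{Proof of Corollary \ref{cor:comp}}

Let $\nu=\mu\epsilon/15$. Then the last term in Theorem \ref{thm:rate} is at most $\epsilon^2$, so the budget of Appendix \ref{app:upper} gives a $2\epsilon$-accurate output.

To send a vector $v$, a node starts with the residual $p=v$. It repeatedly sends $Q(p)$ and subtracts $Q(p)/(1+\delta)$ from $p$, until $\|p\|\le\nu/m$. The receiver then knows $v-p$. Each repetition multiplies $E\|p\|^2$ by at most $\delta/(1+\delta)$. By Markov's inequality, the expected number of repetitions is $O((1+\delta)\log(2+m\|v\|/\nu))$.

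Root a spanning tree at any node, which announces the indices $\ell$. To evaluate $G_\ell$, each node adds $1/m$ times its block average to the vectors decoded from its children and sends the sum to its parent. The root encodes its own sum in the same way, and these messages are forwarded down the tree unchanged. All nodes, including the root, use the decoded vector. Its error is at most $\nu$.

It remains to bound the vectors sent. At a query point $z$ they have norm at most $\mu Z+L\|z-\zs\|+\nu$. Since $\sigma\le\mu Z$, every epoch starts at expected squared distance $O(Z^2)$ from $\zs$ and has $EV\lesssim L^2Z^2$. The proof of Lemma \ref{lem:epoch} and \eqref{eq:at} then give $E\|z-\zs\|^2\lesssim N\kappa Z^2$ for every iterate. The same bound holds for every $w$, because $\frac34\|w-z\|\le\|z^+-z\|+2s\nu$. Jensen's inequality completes the proof. \qed

\section{Upper Bound without Convex-Concave Batches}\label{app:gen}

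We prove the upper bound in Theorem \ref{thm:main}(b). Each evaluation now uses a fresh, independently drawn group $G$. The estimate $\hat F(z)$ is $G(z)$ for GSGO and $G(z)-G(\tilde z)+F(\tilde z)$ for SVRGO. The values $F_{ij}(\tilde z)$ are stored during the pass that computes $F(\tilde z)$. By \eqref{eq:samp}, the variance of $\hat F(z)$ satisfies
\begin{equation}\label{eq:var}
\var(z)\le\frac{2\sigma^2+2L^2\|z-\zs\|^2}M\quad\text{(GSGO)},\qquad \var(z)\le\frac{L^2\|z-\tilde z\|^2}M\quad\text{(SVRGO)}.
\end{equation}
For $0\le\alpha\le L$, let $\hat F^\alpha(z)=\hat F(z)+\alpha(z-\tilde z)$. For $s\le1/(8L)$, take the step
\[
w=\prox_{sh}(z-s\hat F^\alpha(z)),\qquad z^+=w-s(\hat F^\alpha(w)-\hat F^\alpha(z)),
\]
where the value $\hat F^\alpha(z)$ is reused. As before, $(z-z^+)/s\in\hat F^\alpha(w)+\partial h(w)$. The second estimate is unbiased given the first, and its mean is a $2L$-Lipschitz function of $w$. Hence $E\|z^+-w\|^2\le s^2E[8L^2\|w-z\|^2+2\var(z)+\var(w)]$, and \eqref{eq:id} gives
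\begin{multline}\label{eq:gstep}
E\|z^+-\zs\|^2\le\|z-\zs\|^2+E\Big[-2s\mu\|w-\zs\|^2-2s\alpha\langle w-\tilde z,w-\zs\rangle\\
-\tfrac78\|w-z\|^2+s^2\big(2\var(z)+\var(w)\big)\Big].
\end{multline}
In both cases below we also use $\|w-\zs\|^2\ge\frac12\|z-\zs\|^2-\|w-z\|^2$.

\smallskip
\noindent\textbf{Case I: $\kappa^2\le N$.} Let $\alpha=0$, $\hat\kappa=4(\kappa+\kappa^2/M)$ and $s=8/(\mu(t+32\hat\kappa))$. Then $s\le1/(16L)$ and $sL^2/M\le\mu/16$. Let $V=\sigma^2/M$ for GSGO and $V=L^2\|\tilde z-\zs\|^2/M$ for SVRGO. For both oracles, $\var(z)\le2V+2L^2\|z-\zs\|^2/M$. The last term of \eqref{eq:gstep} is therefore at most
\[
6s^2V+\tfrac{s\mu}4\|z-\zs\|^2+\tfrac{s\mu}8\|w-\zs\|^2 .
\]
It follows that $E\|z^+-\zs\|^2\le(1-s\mu/4)\|z-\zs\|^2+6s^2V$.

Build stages and epochs from these steps, with $\tau_1=\lceil64\hat\kappa\rceil$. The summations in the proofs of Lemmas \ref{lem:stage} and \ref{lem:epoch} give the following bounds on the expected squared distance, starting from $a_0$:
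\[
\Big(\frac{32\hat\kappa}\tau\Big)^2a_0+\frac{384V}{\mu^2\tau}\quad\text{for a stage},\qquad 4^{-K/\tau_1}a_0+\frac{512V}{\mu^2K}\quad\text{for an epoch}.
\]
Run Algorithm \ref{alg:main} with these epochs and with $\tau_2=2\tau_1+2^{13}P$. Since $\omega\ge1$, we have $512\kappa^2/(M\tau_2)\le1/(16\omega^2)\le\frac14(1+\omega)^{-2}$. So an SVRGO epoch contracts by the factor $q$ of \eqref{eq:par}, computed with the new $\tau_1,\tau_2$. Thus
\[
E\|\hat z-\zs\|^2\le q^{\lfloor K/\tau_2\rfloor}\Big[4^{-K/\tau_1}R^2+\frac{512\sigma^2}{\mu^2MK}\Big].
\]
Now repeat Appendix \ref{app:upper}. Statement \eqref{eq:vr} and item (iv) are unchanged. Item (i) holds with the constant $1024$. In item (iii), the noise term is at most $\sigma^2/(16\mu^2N)\le R_\sigma^2/2$. In item (ii) we have $u^2\le\kappa^2\le N$, so $S=u^2$ and (i) applies. We obtain $K\lesssim\hat\kappa\log(R/\epsilon)+S/M$, as required.

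\smallskip
\noindent\textbf{Case II: $\kappa^2>N$.} Use SVRGO throughout, with $\alpha=L/\sqrt N>\mu$, $s=\min\{1,M/\sqrt N\}/(8L)$ and $\eta=s\mu/2$. By \eqref{eq:var}, the last term of \eqref{eq:gstep} is at most
\[
\frac{s^2L^2}M\big(4\|w-z\|^2+5\|w-\tilde z\|^2\big)\le\tfrac1{16}\|w-z\|^2+s\alpha\|w-\tilde z\|^2 .
\]
Also $-2\langle w-\tilde z,w-\zs\rangle=\|\tilde z-\zs\|^2-\|w-\tilde z\|^2-\|w-\zs\|^2$. Therefore
\[
E\|z^+-\zs\|^2\le(1-\eta)\|z-\zs\|^2+s\alpha\|\tilde z-\zs\|^2-s(\alpha+\mu)E\|w-\zs\|^2 .
\]
Start with $z=\tilde z=z_0$. After every $P$ steps, keep the current iterate $z'$ and replace $\tilde z$ by the average $\tilde z'$ of the last $P$ points $w$. Let $c=s(\alpha+\mu)P(1-\eta P)$. Unrolling and using Jensen's inequality gives
\[
E\big[\|z'-\zs\|^2+c\|\tilde z'-\zs\|^2\big]\le(1-\eta)^P\|z-\zs\|^2+s\alpha P\|\tilde z-\zs\|^2 .
\]
We have $s\alpha P\le1/8$. Hence $c\le1/4$ and $2\eta P\le\mu/(8\alpha)\le\mu/(\alpha+\mu)$, which gives
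\[
(1-\eta)^Pc\ge s(\alpha+\mu)P(1-2\eta P)\ge s\alpha P .
\]
So $E[\|z-\zs\|^2+c\|\tilde z-\zs\|^2]$ contracts by $(1-\eta)^P$ every $3P$ rounds. Accuracy $\epsilon$ takes $O(P+(\kappa+\sqrt N\kappa/M)\log(R/\epsilon))$ rounds, and $P\le\sqrt N\kappa/M$. \qed

\section{Lower Bounds}\label{app:lower}

Throughout, $z_0=0$ and $g=r=0$. We fix a $K$-round method and number its $T=MK$ queries in the order of the rounds. The output counts as query $T+1$, made after the last round.

\subsection{Hiding an instance by a rotation}

Given differentiable functions $f_{ij}$, let $U=\mathrm{diag}(U_x,U_y)$ with independent, uniformly random orthogonal blocks. We run the method on the functions $f_{ij}(U^\top\cdot)$. This preserves Assumptions \ref{a1}--\ref{a5}. A lower bound on the expected error over $U$ implies the same bound for some fixed $U$. We describe the run in the original coordinates, multiplying all queries and gradients by $U^\top$. The \emph{answer} to a query $z$ for batch $(i,j)$ is then $F_{ij}(z)$.

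\begin{lemma}\label{lem:rot}
The run can be coupled with independent standard Gaussian vectors $\mathsf g_1,\dots,\mathsf g_{T+1}\in\mathbb R^{d_x+d_y}$ so that the following holds. The $x$-part of every query is a linear combination of the $x$-parts of these vectors and of the answers from earlier rounds. The same is true of the $y$-parts.
\end{lemma}
\begin{proof}
Fix the seed and reveal $U$ gradually, handling all queries of a round before its answers. Let $X$ be the span of the $x$-parts of the queries and answers handled so far. We maintain that $U_x$ has been revealed exactly on $X$, and likewise for $U_y$. Each step reveals $U_x$ or $U_x^\top$ at a vector determined by what is already revealed. Function values add nothing, since they are determined by the revealed queries. By invariance of the uniform distribution, $U_x$ remains conditionally uniform among the orthogonal maps with the given restriction to $X$.

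When the method submits a point $x$, the vector $U_x^\top x$ is therefore a known element of $X$ plus a multiple of a uniform unit vector in $X^\perp$. Generate that unit vector by projecting the $x$-part $\mathsf g^x$ of a fresh Gaussian vector onto $X^\perp$ and normalizing. It lies in $X+\mathbb R\mathsf g^x$. The claim follows by induction, and the $y$-part is handled in the same way.
\end{proof}

\subsection{The tree instance}

The parameters are integers $1\le A\le N$ and $D\ge1$, and reals $\beta,\rho>0$. Assign each letter $c\in\{1,\dots,A\}$ to $\lfloor N/A\rfloor$ batches, and assign $0$ to the remaining batches. Write $c(i,j)$ for the label of batch $(i,j)$. Put
\[
\pi=\frac{\lfloor N/A\rfloor}N\in\Big[\frac1{2A},\frac1A\Big],\qquad\bar\beta=\beta\pi\sqrt A .
\]
Let $\gamma\in(0,1)$ solve $1/\gamma-\gamma=\mu/\bar\beta$. Then $1/\gamma\le1+\mu/\bar\beta$.

Let $\mathcal W$ be the set of words of length at most $D$ over $\{1,\dots,A\}$. The words of length $l$ form \emph{level} $l$. A point is $z=(z_\sw)_{\sw\in\mathcal W}$, with blocks $z_\sw\in\mathbb R^p$ and $p=4(T+1)|\mathcal W|$. The even levels form $x$ and the odd levels form $y$. For a letter $c$, define
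\[
(J_cz)_\sw=z_{\sw c}-z_{\sw/c}.
\]
Here $\sw/c$ is $\sw$ with a final letter $c$ deleted, and a term is zero if its word does not exist. Put $J_0=0$. Each $J_c$ is skew-symmetric, has norm at most $2$, and exchanges even and odd levels.

Let $\Pi$ be the projection onto level $D$. For $v\in\mathbb R^p$, let $\mathbf v$ be the point with block $v$ at the empty word and zeros elsewhere. Define
\begin{equation}\label{eq:tree}
F_{ij}(z)=\mu z+\beta J_{c(i,j)}z+\bar\beta\gamma\,\Pi z-(\mu+\bar\beta\gamma)\mathbf v .
\end{equation}
This is the operator of a quadratic $f_{ij}$ with $f_{ij}(0)=0$ that is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. It is $(\mu+3\beta)$-Lipschitz. The solution is
\[
\zs_\sw=(\gamma/\sqrt A)^{|\sw|}\,v .
\]
Indeed, for nonempty $\sw$ we have $F(\zs)_\sw=(\mu+\bar\beta\gamma-\bar\beta/\gamma)\zs_\sw=0$, where on level $D$ the term with $\Pi$ replaces the missing children. At the empty word, the last term of \eqref{eq:tree} cancels the rest.

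Level $l$ of $\zs$ has squared norm $\gamma^{2l}\|v\|^2$, spread evenly over its words. Scale $v$ so that $\|\zs\|=\rho$. The batches differ only in the term $\beta J_cz$, so the variance in Assumption \ref{a4} is at most $4\beta^2\rho^2$. It is zero if $A=1$.

Let $\cV\subseteq\mathbb R^p$ be the span of all blocks of $\mathsf g_1,\dots,\mathsf g_{T+1}$. Its law is rotation invariant and its dimension is at most $p/4$. By Markov's inequality, the event
\[
\mathcal E=\{\mathrm{dist}(v,\cV)^2\ge\|v\|^2/2\}
\]
has probability at least $1/2$.

Say that $z$ is \emph{confined to} $\cR\subseteq\mathcal W$ if $z_\sw\in\cV$ for all $\sw\notin\cR$. Such points form a subspace that contains every $\mathsf g_t$ and is closed under taking $x$-parts and $y$-parts. By Lemma \ref{lem:rot}, a query is confined to $\cR$ whenever all answers from earlier rounds are. Write $\cR c=\{\sw c:\sw\in\cR\}\cap\mathcal W$, which is empty for $c=0$. We need two facts.
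\begin{itemize}
\item[(C1)] Let $\cR$ be nonempty and closed under taking prefixes. If $z$ is confined to $\cR$, then $F_{ij}(z)$ is confined to $\cR\cup\cR c$, where $c=c(i,j)$. Indeed, if $\sw$ is outside this set, then none of $\sw$, $\sw c$, $\sw/c$ lies in $\cR$, and $\sw$ is nonempty. The new set is again closed under prefixes.
\item[(C2)] Suppose $\mathcal E$ holds, $z$ is confined to $\cR$, and $\cR$ contains at most half of level $l$. Then level $l$ of $z-\zs$ has squared norm at least $\gamma^{2l}\|v\|^2/4$.
\end{itemize}

\begin{lemma}\label{lem:tree}
Let $k\ge1$ and $D=2k-1$. If $T\le Ak/6$ or $K<k$, then
\[
E\|\hat z-\zs\|^2\ge\frac{\rho^2}{16}\Big(1+\frac\mu{\bar\beta}\Big)^{-2k}.
\]
\end{lemma}
\begin{proof}
Start with $\cR$ containing only the empty word. By (C1) and induction over rounds, the output is confined to the words of length at most $K$. By (C1) and induction over queries, it is also confined to the subsequences of the labels of the $T$ queried batches. If $T\le Ak/6$ and $l\ge k$, the number of such subsequences of length $l$ is at most
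\[
\binom Tl\le(eT/l)^l\le A^l/2 .
\]
Under either hypothesis, (C2) therefore applies to the levels $k,\dots,2k-1$. These carry the fraction $\gamma^{2k}/(1+\gamma^{2k})\ge\gamma^{2k}/2$ of $\|\zs\|^2$. On $\mathcal E$, the squared error is thus at least $\rho^2\gamma^{2k}/8$.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm:main}(a)}

Suppose the method is $\epsilon$-accurate. All instances in this subsection satisfy Assumptions \ref{a1}--\ref{a5}.

\smallskip
\noindent\textbf{Step 1: $K\gtrsim\kappa\log(R/\epsilon)$.} Take $A=1$, $\beta=\bar\beta=L/6$, $\rho=R$ and $k=K+1$. Then $\mu+3\beta\le L$, since $\kappa\ge2$. Lemma \ref{lem:tree} gives $K+1\ge\frac\kappa6\log\frac R{4\epsilon}$. Moreover $K\ge1$: the rotated solution has mean zero and norm $R$, so a method without queries has expected squared error at least $R^2$.

\smallskip
\noindent\textbf{Step 2: $T\gtrsim\min\{u^2,N\}$.} If $u^2<9$, this follows from $T\ge1$. Otherwise let $A=\min\{N,\lfloor u^2/9\rfloor\}$ and label the batches as above. Take orthonormal vectors $p_1,\dots,p_A$ in the $x$-space and independent random signs $\xi_1,\dots,\xi_A$, and put $\xi_0p_0=0$. With no rotation, let
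\[
F_{ij}(z)=\mu\big(z-3\epsilon\sqrt A\,\xi_cp_c\big),\qquad c=c(i,j).
\]
The solution $\zs=3\epsilon\pi\sqrt A\sum_c\xi_cp_c$ has norm at most $3\epsilon\le R$. The variance is at most $9\mu^2\epsilon^2A\le\sigma^2$. A query reveals at most one sign, and each unrevealed sign contributes $9\epsilon^2\pi^2A\ge9\epsilon^2/(4A)$ to the conditional variance of $\zs$. If $T\le A/2$, the expected squared error is at least $9\epsilon^2/8$. Hence $T>A/2$.

\smallskip
\noindent\textbf{Step 3: $T\gtrsim S$.} By Step 2, we may assume that $u^2>N$ and $T\gtrsim N$. Let $k=\lceil6T/N\rceil\lesssim T/N$ and $\theta=R_\sigma/\epsilon$. It suffices to show that
\begin{equation}\label{eq:k}
k\gtrsim\frac{\log(1+\theta)}{\log(1+\omega)} .
\end{equation}
Take
\[
A=N,\qquad\rho=\max\{R_\sigma,16\epsilon\}\le R,\qquad\beta=\frac{LR_\sigma}{6\rho}\le\frac L6 .
\]
Then $4\beta^2\rho^2\le\sigma^2$, so the instance is admissible. Also $\mu/\bar\beta=6\omega\rho/R_\sigma$. Lemma \ref{lem:tree} gives
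\[
k\log\Big(1+\frac{6\omega\rho}{R_\sigma}\Big)\ge\log\frac\rho{4\epsilon}.
\]
If $\theta\ge16$, this says $k\ge\log(\theta/4)/\log(1+6\omega)$, which implies \eqref{eq:k}. If $\theta<16$, it gives $k\ge\theta/(96\omega)$. This implies \eqref{eq:k} when $\omega\le1$. When $\theta<16$ and $\omega>1$, \eqref{eq:k} follows from $k\ge1$.

Since $T=MK$, Steps 1 and 3 prove the lower bound in (a). \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:main}(b)}

Since $K_{\rm gen}\ge K_{\rm cc}$, it remains to prove that
\begin{equation}\label{eq:goal}
T\gtrsim\min\{\kappa^2,\sqrt N\kappa\}\log(R/\epsilon).
\end{equation}
We do so with an instance whose variance at the solution is zero.

\smallskip
\noindent\textbf{Parameters.} Let $\beta=L/C_0$, for a universal constant $C_0$ fixed below, and let $A=\min\{N,\lfloor\beta^2/(4\mu^2)\rfloor\}$. If $A=0$, then $\kappa$ is bounded and \eqref{eq:goal} follows from Step 1 above. Otherwise $\bar\beta\ge\beta/(2\sqrt A)\ge\mu$. Put $k=\lfloor\bar\beta/\mu\rfloor\ge1$. Then
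\[
\gamma^k\ge e^{-1},\qquad Ak\ge\frac{\sqrt A\,\beta}{4\mu}\gtrsim\min\{\kappa^2,\sqrt N\kappa\}.
\]
If $Ak<9$, then \eqref{eq:goal} again follows from Step 1. Otherwise let $T_0=\lfloor Ak/9\rfloor$ and $H=\lfloor T/T_0\rfloor$. Take the tree instance with $D=2k(H+1)$ and $\rho=R$.

\smallskip
\noindent\textbf{Removing the noise at the solution.} For $0\le t\le H$, let \emph{segment} $t$ consist of the levels $2kt,\dots,2k(t+1)$. Let $\Pi_t$ be the projection onto it, and let $\rho_t=\|\Pi_t\zs\|=\gamma^{2kt}\rho_0$.

The function $f_{ij}-f_i$ is a sum of bilinear terms, each coupling a word with one of its children. Each such pair lies in exactly one segment. Write $f_{ij}-f_i=\sum_tB^t_{ij}$ accordingly. Then $B^t_{ij}$ depends only on $\Pi_tz$, its Hessian has norm at most $4\beta$, and $\sum_jB^t_{ij}=0$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/200]$ and $0$ on $[1/100,\infty)$. Define
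\[
\tilde f_{ij}(z)=f_{ij}(z)-\sum_{t=0}^H\chi\Big(\frac{\|\Pi_t(z-\zs)\|^2}{\rho_t^2}\Big)B^t_{ij}(z).
\]
The node averages are still $f_i$, so Assumption \ref{a1} holds and the solution is still $\zs$. Near $\zs$ we have $\tilde f_{ij}=f_i$, so the variance at the solution is zero.

On the support of the $t$-th cutoff we have $\|\Pi_tz\|\le2\rho_t$. There, $|B^t_{ij}|\le8\beta\rho_t^2$ and $\|\nabla B^t_{ij}\|\le8\beta\rho_t$. The cutoff has gradient $O(1/\rho_t)$ and Hessian $O(1/\rho_t^2)$. Hence the $t$-th term of the sum has Hessian $O(\beta)$, supported on segment $t$. Distinct segments of the same parity are disjoint, so the whole sum has Hessian $O(\beta)$. The operator $\tilde F_{ij}$ is thus $(\mu+C\beta)$-Lipschitz for a universal $C$. Choosing $C_0=2C$ gives Assumption \ref{a3}.

\smallskip
\noindent\textbf{Progress of the method.} Run the method on the rotated functions $\tilde f_{ij}$. Let \emph{period} $t$ consist of the queries $tT_0+1,\dots,(t+1)T_0$. The output falls in period $H$. We maintain a prefix-closed set $\cR$ as follows. At the start of period $t$, add all words of length at most $2kt$. After a query with label $c$, replace $\cR$ by $\cR\cup\cR c$.

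We claim that during period $t$, the set $\cR$ contains at most half of every level $l\ge2kt+k$. For each word of $\cR$ on that level there is $t'\le t$ such that its last $l'=l-2kt'$ letters form a subsequence of the labels queried in periods $t',\dots,t$. Put $j=t-t'+1$, so that $l'\ge jk$. For a given $t'$, the fraction of such words is at most
\[
\binom{jT_0}{l'}A^{-l'}\le\Big(\frac{ejT_0}{l'A}\Big)^{l'}\le(e/9)^{l'}\le3^{-j}.
\]
Summing over $j\ge1$ proves the claim.

Now assume $\mathcal E$, and let $z$ be confined to $\cR$ during period $t$. Consider any segment $t''\ge t$. Its last $k+1$ levels carry at least the fraction $\gamma^{2k}/2\ge1/(2e^2)$ of $\rho_{t''}^2$. By the claim and (C2),
\begin{equation}\label{eq:far}
\|\Pi_{t''}(z-\zs)\|^2\ge\frac{\rho_{t''}^2}{8e^2}\ge\frac{\rho_{t''}^2}{60}.
\end{equation}
So all cutoffs of index at least $t$ vanish near $z$. The terms of smaller index have gradients supported on words of length at most $2kt$, and all these words lie in $\cR$. Thus (C1) also holds for $\tilde F_{ij}$ at $z$. By induction, every query, including the output, is confined to the current $\cR$.

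Finally, $R^2\le\sum_t\rho_t^2\le(H+1)\rho_0^2\le e^H\rho_0^2$, and therefore $\rho_H^2\ge e^{-4H}\rho_0^2\ge e^{-5H}R^2$. Applying \eqref{eq:far} to the output with $t''=H$ gives
\[
\epsilon^2\ge E\|\hat z-\zs\|^2\ge e^{-5H}R^2/120 .
\]
Since $R/\epsilon\ge20$, we conclude that $H\gtrsim\log(R/\epsilon)$. As $T\ge HT_0\gtrsim HAk$, this proves \eqref{eq:goal} and completes the proof of Theorem \ref{thm:main}. \qed

\end{document}
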